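# Logit or Anything Goes: A Dichotomy for Smooth Day-to-Day Swapping Rules with Perception Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisk's formulation is a Lyapunov function for many continuous day-to-day models whose fixed point is the logit stochastic user equilibrium (SUE). This study asks what happens when perception errors take another form. We consider smooth swapping rules with positive rates that treat routes symmetrically, act on possibly overlapping menus of routes, and relax in relative entropy to a cost-sensitive split when costs are fixed. Route sets are prescribed, and link costs are separable, smooth, positive, and strictly increasing. We prove that exactly one of two cases occurs. If the split is logit, Fisk's formulation is a Lyapunov function and flows converge on every network. If it is not, networks with two adjustment speeds reproduce any smooth vector field on a ball, to any accuracy, on an attracting invariant manifold. Multiple stable equilibria, stable cycles, and chaos all occur, and finding an approximate equilibrium is PPAD-hard. For the weibit dynamic with additive link costs, and for Smith's dynamic with normal perception errors of any positive variance, these conclusions hold even when every route is compared with every other route of its origin–destination pair.

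**Keywords:** day-to-day • stochastic user equilibrium • Lyapunov function • perception error • chaos

## 1. Introduction

Static traffic assignment predicts the flows at which travelers have no further reason to change routes. When costs are perceived with error, the prediction is a stochastic user equilibrium (SUE) (Daganzo and Sheffi 1977). For logit errors and separable increasing link costs, it is the unique minimizer of the convex function of Fisk (1980). Day-to-day models are meant to justify this prediction by showing that repeated route adjustment leads to it.

For travelers who perceive costs exactly, the classical result is the stability theorem of Smith (1984). Smith and Watling (2016) modified the swapping rule so that it converges to logit SUE. Xiao et al. (2019) then identified a general mechanism: Fisk's function decreases whenever route flow growth is negatively correlated with the route "potentials," and it plays the role of the Gibbs free energy of the network. Ye (2022) proved global stability for logit models with cost learning. Beyond logit, Hofbauer and Sandholm (2007) proved convergence in potential games when each reviser compares all alternatives at once and errors are additive, with a cost-independent distribution.

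These results give sufficient conditions, and they leave out two natural kinds of perception error. First, a traveler may compare the current route with only one or a few alternatives and misjudge the saving. Second, errors may grow with trip cost, as in the weibit model (Castillo et al. 2008; Nakayama and Chikaraishi 2015). The convex weibit program of Kitthamkesorn and Chen (2013) relies on multiplicative route costs. One might expect separable increasing link costs to stabilize such models anyway, because the familiar instabilities have other sources, such as large discrete steps or asymmetric costs (Cantarella and Cascetta 1995; Watling 1999; Bielawski et al. 2026). The underlying question is whether the thermodynamic behavior found by Xiao et al. (2019) comes from congestion or from the logit formula.

In this paper, we answer that question for smooth, symmetric rules with positive rates that act on overlapping menus and satisfy a relaxation condition (Assumption 1). Every such rule with a logit split converges on all networks. Every other such rule, however close to logit, can approximate arbitrary dynamics on networks with separable increasing costs, prescribed route sets, and two adjustment speeds. Within this class, the negative correlation condition of Xiao et al. (2019) is therefore necessary as well as sufficient for convergence on all networks. The same boundary separates convex equilibrium problems from PPAD-hard ones.

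The convergent half follows established arguments for Gibbs-type dynamics (Blume 1993; Benaïm 2014; Budhiraja et al. 2015; Xiao et al. 2019). The contribution is the other half. Realization theorems are known for competing species (Smale 1976), neural networks (Funahashi and Nakamura 1993), dissipative systems (Vakulenko 2000), and replicator dynamics in general matrix games (Andrade et al. 2021). We borrow their strategy of using auxiliary variables to generate a prescribed vector field. Here, however, the behavioral rule is given and the game must have a convex potential, so every interaction through costs is symmetric. The main step shows that any departure from logit yields a device that passes influence in one direction only, similar in function to the biochemical insulators of Del Vecchio et al. (2008).

Section 2 introduces the network. Section 3 defines the dynamics, treats logit rules, and states the dichotomy. Section 4 constructs the one-way device. Section 5 uses it to realize arbitrary dynamics and to prove hardness. Section 6 concludes.

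## 2. The Network and the Logit Equilibrium

A *network* is a finite directed graph with link set $A$ and a set $W$ of origin–destination (OD) pairs. Pair $w$ has demand $d_w>0$ and a prescribed finite set $R_w$ of routes, which need not contain every path of the graph. The feasible set, link flows, and route costs are

$$\Omega=\Big\{f>0:\sum_{r\in R_w}f_r=d_w\ \ \forall w\Big\},\qquad v_a=\sum_{r\ni a}f_r,\qquad c_r=\sum_{a\in r}t_a(v_a).\tag{1}$$

Every link cost $t_a:[0,\infty)\to(0,\infty)$ is smooth, meaning $C^\infty$, and satisfies $t_a'>0$.

For noise levels $\theta_w>0$, Fisk's function is

$$G(f)=\sum_{a\in A}\int_0^{v_a}t_a(s)\,ds+\sum_{w\in W}\theta_w\sum_{r\in R_w}f_r\ln f_r .\tag{2}$$

It is strictly convex. Its minimizer, the logit SUE, is the only point of $\Omega$ at which the potentials

$$\mu_r=c_r+\theta_w\ln f_r\tag{3}$$

are equal within each OD pair.

We write $|\cdot|$ for the $\ell^1$ norm, $\mathbf 1$ for the vector of ones, and $\mathbf 1_I$ for the indicator vector of a set $I$. The open probability simplex in $\mathbb R^n$ is $\Sigma$.

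## 3. A Framework for Day-to-Day Dynamics with Perception Errors

### 3.1. A General Swapping Model

Fix $n\ge2$, the number of routes compared at one time. Each OD pair has a speed $\alpha_w>0$ and a family $\mathcal S_w$ of $n$-element subsets of $R_w$, called *menus*. The menus cover $R_w$, and any two routes are joined by a chain of overlapping menus. For example, a menu may consist of a route and one of its detours. A network has *complete comparison* if every $n$-element subset of every $R_w$ is a menu.

**Definition 1.** A *rule* is a family of smooth positive rates $\rho_{rs}(x,c)$, for $r\ne s$ in $\{1,\dots,n\}$, that is invariant under relabeling of the routes. Here $x$ lies in the closed simplex and $c\in(0,\infty)^n$.

Within a menu, the net inflow to route $r$ is

$$V_r(f,c)=\sum_{s\ne r}\big[f_s\,\rho_{sr}(f/|f|,c)-f_r\,\rho_{rs}(f/|f|,c)\big].\tag{4}$$

Thus $V$ is homogeneous of degree one in $f$, and $\sum_rV_r=0$. The day-to-day dynamic is

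$$\dot f_r=\alpha_w\sum_{S\in\mathcal S_w:\ r\in S}V_r\big(f_S,c_S(f)\big),\qquad r\in R_w,\tag{5}$$

where the subscript $S$ denotes restriction to the menu.

**Assumption 1.** *There are a smooth map $P:(0,\infty)^n\to\Sigma$ and numbers $k(c)>0$ such that*

$$\sum_rV_r(x,c)\ln\frac{x_r}{P_r(c)}\le-k(c)\,|x-P(c)|^2\qquad\text{for all }x\in\Sigma .\tag{6}$$

*Moreover, $\partial P_1/\partial c_1<0$ at some vector of equal costs.*

We call $P$ the *split* of the rule. Inequality (6) concerns a single menu with frozen costs. It says that the relative entropy with respect to $P(c)$ decreases.

**Lemma 1.** *If the rates depend only on costs, then (6) holds, with $P(c)$ the stationary distribution of the Markov chain with rates $\rho_{rs}(c)$.*

**Proof.** The stationary distribution is positive and is a rational function of the rates, so it is smooth. Put $h_r=x_r/P_r$. By $\ln t\le2(\sqrt t-1)$, the left side of (6) is

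$$\sum_{r\ne s}P_r\rho_{rs}h_r\ln\frac{h_s}{h_r}\le-\sum_{r\ne s}P_r\rho_{rs}\big(\sqrt{h_r}-\sqrt{h_s}\big)^2+\sum_{r\ne s}P_r\rho_{rs}(h_s-h_r).$$

The last sum vanishes by stationarity. For fixed $c$, the $h_r$ are bounded and $\sum_rP_rh_r=1$. Hence the sum of squares is at least a positive multiple of $|x-P|^2$. □

The following examples satisfy Assumption 1 by Lemma 1 and direct differentiation.

**3.1.1. The Logit and Weibit Dynamics.** The rates $\rho_{rs}=P_s(c)$ give $V=|f|P(c)-f$. The choice $P_r\propto e^{-c_r/\theta}$ yields the logit dynamic. The choice $P_r\propto c_r^{-\beta}$, with $\beta>0$, yields the weibit dynamic. With one menu per OD pair, the rest points are the corresponding SUE.

**3.1.2. Pairwise Swapping with Normal Errors.** Let $n=2$, and let the saving $c_r-c_s$ be perceived with a centered normal error $\xi$ of positive variance. Put $\rho_{rs}=\varphi(c_r-c_s)$, where

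$$\varphi(t)=\Pr(t+\xi>0)\qquad\text{or}\qquad\varphi(t)=\mathbb E\max(0,t+\xi).\tag{7}$$

Under the first rule, a traveler switches when the alternative looks cheaper. The second is Smith's rule applied to the perceived saving.

**Lemma 2.** *Under Assumption 1, the following statements hold.*

1. *$P(c)$ is the only zero of $V(\cdot,c)$ in $\Sigma$. In particular, $P$ commutes with relabeling and is uniform at equal costs.*
2. *The matrix $\Gamma(c)=-\partial_fV(P(c),c)\operatorname{diag}P(c)$ satisfies $\Gamma\mathbf 1=0$, $\mathbf 1^T\Gamma=0$, and $\omega^T\Gamma\omega>0$ for every nonconstant real vector $\omega$.*
3. *At a point $f=|f|P(c)$, the first variation of $V$ under variations $\hat f_r=f_r\omega_r$ and $\hat c$ is*

$$\hat V=-|f|\,\Gamma(c)\big(\omega-D\ln P(c)\,\hat c\big).\tag{8}$$

**Proof.** The left side of (6) is maximized over $\Sigma$ at $x=P$, where its gradient is $(V_r/P_r)_r$. Hence $V(P,c)$ is a multiple of $P$. Its entries sum to zero, so it vanishes. Inequality (6) excludes other zeros.

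Euler's identity gives $\Gamma\mathbf 1=0$, and flow conservation gives $\mathbf 1^T\Gamma=0$. To prove positivity we may therefore assume $\sum_rP_r\omega_r=0$. At $x_r=P_r(1+s\omega_r)$, the left side of (6) equals $-s^2\omega^T\Gamma\omega+O(s^3)$. Comparison with the right side proves statement 2.

Statement 3 follows from homogeneity and from differentiating $V(P(c),c)=0$. □

### 3.2. Fisk's Function for Logit Rules

We call a rule *logit* if $P_r(c)\propto e^{-c_r/\theta}$ for some $\theta>0$. This restricts only the split, so many different rules are logit.

**Proposition 1.** *Suppose that each OD pair $w$ follows a logit rule that satisfies Assumption 1 and has noise level $\theta_w$. Then, on every network, $G$ decreases strictly outside the logit SUE, and every trajectory in $\Omega$ converges to that SUE.*

**Proof.** On a given network the rates are bounded above and bounded away from zero. Let $J_w$ be the adjacency matrix of the relation "shares a menu with" on $R_w$. For some $a,b>0$ we have $\dot f_w\ge aJ_wf_w-bf_w$ componentwise, and hence $f_w(t+1)\ge e^{-b}e^{aJ_w}f_w(t)$. All entries of $e^{aJ_w}$ are positive. Each trajectory therefore stays in a compact subset of $\Omega$.

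In a menu $S$, put $x=f_S/|f_S|$. Then $\mu_r$ equals $\theta_w\ln(x_r/P_r(c_S))$ plus a term independent of $r\in S$. It follows that

$$\dot G=\sum_r\mu_r\dot f_r=\sum_w\alpha_w\theta_w\sum_{S\in\mathcal S_w}|f_S|\sum_{r\in S}V_r(x,c_S)\ln\frac{x_r}{P_r(c_S)}\le0.\tag{9}$$

Equality requires equal potentials in every menu, and hence throughout each OD pair. LaSalle's invariance principle completes the proof. □

### 3.3. The Dichotomy

The opposite of Proposition 1 is the ability of a separable network to imitate an arbitrary cost map, which need be neither separable nor monotone.

**Definition 2.** A rule is *universal* if the following holds. For every $m\ge1$, compact set $K\subset\Sigma^m$, smooth map $C$ from a neighborhood of $K$ to $(0,\infty)^{mn}$, and $\varepsilon>0$, there is a network, all of whose travelers follow the rule, with three properties.

1. It contains $m$ *observed* OD pairs, each with unit demand, $n$ routes, and a common speed $\alpha$. Their flows form a vector $x\in\Sigma^m$. All other OD pairs have speed 1.
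2. There is a $C^1$ map $\psi$, from a neighborhood of $K$ to the flows of the other pairs, whose graph is invariant and attracts nearby trajectories exponentially for as long as $x$ remains in $K$.
3. On this graph, the costs of the observed routes are within $\varepsilon$ of $C(x)$ in $C^1(K)$.

We call $P$ *shift invariant* if $P(c+u\mathbf 1)=P(c)$ for all $c$ and all $u>0$.

**Theorem 1.** *Let a rule satisfy Assumption 1.*

*(a) If the rule is logit, Fisk's function is a Lyapunov function and flows converge to the logit SUE on every network.*

*(b) If the rule is not logit, it is universal. It then generates multiple stable equilibria, stable cycles, and chaotic attractors on suitable networks. Finding an approximate rest point is PPAD-hard, in the sense of Proposition 4.*

*(c) The conclusions of (b) hold within networks with complete comparison for both rules in (7). They hold within networks with a single menu per OD pair whenever $P$ is not shift invariant, and in particular for the weibit dynamic.*

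Part (a) is Proposition 1. Parts (b) and (c) are proved in Sections 4 and 5. Overlapping menus cannot be dropped from (b) in general: with a single menu per OD pair, the fixed-variance probit dynamic converges (Hofbauer and Sandholm 2007).

## 4. One-Way Influence Under Non-Logit Rules

A small example shows the mechanism. Two OD pairs $i=1,2$ have unit demand and follow the weibit dynamic with $\beta=1$. The short route of pair $i$ uses a shared link $a_i$, and its long route uses both $a_1$ and $a_2$. The remaining links are private, with total cost $1+f_r$ on a short route and $27+f_r$ on a long route.

If both long routes carry flow $x$, each shared link carries $1+x$. Writing $t$ for its cost, the SUE condition is

$$x(2t+27+x)=(1-x)(t+2-x),\qquad\text{that is,}\qquad t=\frac{30x-2}{1-3x}.$$

Give both shared links a cost function equal to $(30v-32)/(4-3v)$ on $[1.1,1.3]$, where this expression is positive and increasing. Then every $x\in[0.1,0.3]$ is an equilibrium.

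In this example, pair $i$ responds to the cost of $a_i$ without changing the flow on $a_i$. We now show that every non-logit rule can produce such one-way responses.

### 4.1. Relays

A *relay* is an isolated OD pair with unit demand, unit speed, menus, positive base costs $c^0$, and two sets of routes: the *input* set $I$ and the *output* set $O$. For $(u,e)$ in a square $Q=[0,u_0]^2$, its route costs are

$$c^0+u\mathbf 1_I+e\mathbf 1_O .$$

We call $u$ the signal and $e$ the load. We write the resulting dynamic (5) as $\dot f=H(f,u,e)$.

**Definition 3.** A sequence of relays, indexed by $M$ and with a common square $Q$, is *ideal* if it has two properties.

**(R1)** Each relay has a unique rest state, which is smooth in $(u,e)\in Q$. Let $Y_M$ and $Z_M$ be its total flows on $O$ and $I$. In $C^1(Q)$, $Y_M$ converges to a smooth function $Y$ and $Z_M$ converges to a constant $\iota$. The function $\sigma=Y(\cdot,0)$ has nonvanishing derivative on $[0,u_0]$.

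**(R2)** There are numbers $\kappa$ and $\zeta_M\to0$ with the following property. Let $\operatorname{Re}\lambda\ge0$, and let complex variations with $\sum_r\hat f_r=0$ satisfy

$$\lambda\hat f=\partial_fH\,\hat f+\partial_uH\,\hat u+\partial_eH\,\hat e\tag{10}$$

at the rest state for some $(u,e)\in Q$. Then, with $B=|\hat u|+|\hat e|$,

$$|\hat f|\le\kappa B,\qquad\Big|\sum_{r\in I}\hat f_r\Big|\le\zeta_MB.\tag{11}$$

A rule *admits relays* if it has an ideal sequence with $\sigma'>0$ and one with $\sigma'<0$.

Thus the output flow responds to the signal, whereas the input flow hardly responds at any frequency.

### 4.2. Existence of Relays

**Lemma 3.** *Every non-logit rule satisfying Assumption 1 admits relays. If $P$ is not shift invariant, each relay can be taken to have a single menu.*

**Proof.** We construct the relays and verify (R1) in two cases, and then verify (R2) for both.

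*Case 1: $P$ is not shift invariant.* Choose $c^0$ with $DP(c^0)\mathbf 1\ne0$. The entries of this vector sum to zero, so both signs occur. Take one menu, let $I$ contain all its routes, and let $O=\{r\}$, where entry $r$ has the desired sign. Use the same relay for every $M$. Then

$$Z_M=1,\qquad Y_M=P_r(c^0+u\mathbf 1+e\mathbf 1_O),$$

and (R1) holds for small $u_0$.

*Case 2: $P$ is shift invariant.* Put $\ell=\ln(P_2/P_1)$. Take two *core* menus $S_1=\{a,g,\dots\}$ and $S_2=\{g,b,\dots\}$ that share only the route $g$. When both are at rest,

$$\Lambda:=\ln\frac{f_b}{f_a}=\ell(c_a,c_g,c')+\ell(c_g,c_b,c''),\tag{12}$$

where $c'$ and $c''$ list the costs of the other $n-2$ routes in each menu.

We claim that $\Lambda$ depends on some cost other than $c_a$ and $c_b$. Suppose that it does not. Then $\ell$ depends only on its first two arguments, and (12) is independent of $c_g$. Comparing with $c_g=c_a$, where $\ell(c_a,c_a)=0$, gives

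$$\ell(c_a,c_g)+\ell(c_g,c_b)=\ell(c_a,c_b),$$

which is the product rule of Luce (1959). By shift invariance, $\ell$ is a function of $c_1-c_2$. This function is continuous and additive on $\mathbb R$, so it is linear. Its slope is positive by the last part of Assumption 1. The rule is therefore logit, a contradiction.

Choose a core route $i\notin\{a,b\}$ and base costs at which $\partial\Lambda/\partial c_i\ne0$. Put $I=\{i\}$. Attach $M$ *pendant* menus to $a$, each consisting of $a$ and $n-1$ new routes with base cost $c_a^0$. Let $\mathcal A$ consist of $a$ and these new routes. Construct $\mathcal B$ from $b$ in the same way. Take $O=\mathcal A$ or $O=\mathcal B$.

At a rest state, $V$ vanishes on every pendant menu, because $n-1$ of its routes belong to no other menu and the entries of $V$ sum to zero. The same argument then applies to $S_1$ and $S_2$. By Lemma 2, $f_S\propto P(c_S)$ for every menu. These conditions determine a unique rest state.

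All routes of $\mathcal A$ carry $f_a$, and all routes of $\mathcal B$ carry $e^\Lambda f_a$. Each of the remaining $2n-3$ routes carries $f_a$ times a smooth positive function of $(u,e)$ that does not depend on $M$. Both $\mathcal A$ and $\mathcal B$ have $1+M(n-1)$ routes. Hence, in $C^1(Q)$, we have $Z_M=O(1/M)$, and the flows on $\mathcal A$ and $\mathcal B$ converge to

$$\frac1{1+e^\Lambda}\qquad\text{and}\qquad\frac{e^\Lambda}{1+e^\Lambda}.$$

For small $u_0$ this proves (R1). The two choices of $O$ give the two signs of $\sigma'$.

*Verification of (R2).* In Case 1, regard the single menu as the core. Write $\hat f_r=f_r\omega_r$ and $\chi_S=D\ln P(c_S)\hat c_S$. On a core menu, $|\chi_S|=O(B)$. On a pendant menu, all costs are equal and vary together, so $\chi_S=0$.

Insert (8) into (10), multiply row $r$ by $\bar\omega_r$, sum over $r$, and take real parts. Because $\operatorname{Re}\lambda\ge0$,

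$$\sum_S|f_S|\operatorname{Re}\big(\omega_S^*\Gamma(c_S)\omega_S\big)\le\sum_{S\text{ core}}|f_S|\,\big|\omega_S^*\Gamma(c_S)\chi_S\big|.\tag{13}$$

Let $o_S=\max_{r,s\in S}|\omega_r-\omega_s|$. The menu costs range over a fixed compact set. By Lemma 2, the quadratic forms on the left of (13) are at least a fixed positive multiple of $o_S^2$, and the forms on the right are $O(o_SB)$. The weights $|f_S|$ are within fixed factors of one another. Hence $\sum_So_S^2=O(B^2)$, uniformly in $M$.

Any two routes are joined by at most four menus, and $\sum_rf_r\omega_r=0$. Therefore $\max_r|\omega_r|\le\kappa B$ for a constant $\kappa$, which gives the first bound in (11). The second bound holds with $\zeta_M=0$ in Case 1, and with $\zeta_M=\kappa\sup_Qf_i=O(1/M)$ in Case 2. □

### 4.3. Normal Errors with Complete Comparison

In Case 2 above, the routes $a$ and $b$ are never compared directly. With normal errors, the rapid decay of the tail has the same effect even when all pairs are compared.

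**Lemma 4.** *For any positive error variance, both rules in (7) admit relays in which every pair of routes is a menu.*

**Proof.** By rescaling costs and time, we may take the variance to be 1. Let $p=0$ for the first rule and $p=1$ for the second. As $t\to+\infty$, we have $\varphi(t)/t^p\to1$ and $\varphi'(t)/t^p\to0$. As $t\to-\infty$, the normal tail expansion gives $\varphi'(t)/\varphi(t)\sim|t|$.

For large $M$, take three levels of routes.

| Level | Number of routes | Base cost |
|---|---|---|
| 0 | $m_0=1$ | $1$ |
| 1 | $m_1=M^p$ | $2$ |
| 2 | $m_2=\lceil1/\varphi(\tfrac12-M)\rceil$ | $1+M$ |

Let $I$ be level 1, let $O$ be level 0 or level 2, and put $u_0=1/4$.

The difference between two route flows on the same level obeys a homogeneous linear decay equation. It therefore vanishes at rest, and its variation vanishes in every solution of (10). It suffices to study the level totals $F_0,F_1,F_2$.

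After a rescaling of time, which does not affect (R1) or (R2), these totals follow a three-state Markov chain with rates

$$q_{ij}=M^{-p}m_j\,\varphi(c_i-c_j),$$

where $c_i$ is the cost on level $i$. The rate $q_{01}=\varphi(c_0-c_1)$ does not depend on $M$. On $Q$ we have $c_1-c_2\ge\frac34-M$ and $c_0-c_2\le\frac14-M$. Integrating $\varphi'/\varphi$ over intervals of length $1/4$ gives the first two of the following estimates for large $M$:

$$q_{12}\ge e^{M/6},\quad q_{02}\le e^{-M/6},\quad q_{21}=O(M),\quad \|q_{10}\|_{C^1}=O(1),\quad \|q_{20}-1\|_{C^1}\to0.\tag{14}$$

The derivatives of every $\ln q_{ij}$ with respect to $(u,e)$ are $O(M)$.

Put $\pi=q_{12}/(q_{10}+q_{12})$. The unique rest state satisfies

$$F_1=\frac{q_{01}F_0+q_{21}F_2}{q_{10}+q_{12}},\qquad\frac{F_2}{F_0}=\frac{q_{02}+\pi q_{01}}{q_{20}+(1-\pi)q_{21}}.\tag{15}$$

By (14), $F_2/F_0\to q_{01}$ and $F_1\to0$ in $C^1(Q)$. At $e=0$, the function $q_{01}=\varphi(-1-u)$ has negative derivative. This proves (R1), with $\sigma'>0$ when $O$ is level 0 and $\sigma'<0$ when $O$ is level 2.

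Using $\hat F_2=-\hat F_0-\hat F_1$, equation (10) becomes

$$(\lambda+q_{10}+q_{12}+q_{21})\hat F_1=(q_{01}-q_{21})\hat F_0+E_1,\tag{16}$$

$$(\lambda+q_{01}+q_{02}+q_{20})\hat F_0=(q_{10}-q_{20})\hat F_1+E_0,\tag{17}$$

where $E_j=\sum_{i\ne j}(\hat q_{ij}F_i-\hat q_{ji}F_j)$. The estimates above give $E_0=O(B)$. They also give $E_1=O(M^2B)$, because $q_{12}F_1=O(M)$ by (15). Since $\operatorname{Re}\lambda\ge0$,

$$|\hat F_1|=O(M^2e^{-M/6})\,(|\hat F_0|+B),\qquad|\hat F_0|=O(1)\,(|\hat F_1|+B).$$

For large $M$ these imply (11), with $\zeta_M=O(M^2e^{-M/6})$. □

### 4.4. Relation to Thermodynamics

Under a logit rule, two routes are in balance exactly when their potentials agree. An intermediate route then cannot alter the balance between two others, just as a catalyst cannot shift a chemical equilibrium. The proof of Lemma 3 shows that this property, together with indifference to a common cost shift, forces the logit formula.

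The same construction explains the role of the noise level, which corresponds to temperature. Proposition 1 allows it to differ between OD pairs. Suppose instead that the two core menus of one OD pair follow logit rules with noise levels $\theta_1\ne\theta_2$. Then

$$\Lambda=\frac{c_a-c_g}{\theta_1}+\frac{c_g-c_b}{\theta_2}$$

depends on $c_g$, and the rest of Case 2 applies without change. Two temperatures within one OD pair are thus enough to build relays.

## 5. Realization of Arbitrary Dynamics

We call a function $\mathbb R\to(0,\infty)$ a *ramp* if it is smooth and bounded and has a positive bounded derivative. A smooth positive function with positive derivative on a compact interval extends to a ramp. If its values are below 1, the extension can be kept below 1.

We specify a network by listing its shared links and the routes that use them. Any such list is realized by a directed graph. Order the shared links, and give each shared link and each OD pair its own end nodes. Then lead each route through its shared links, in order, along private connecting links.

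The base cost of a relay route is divided equally among its private links. Observed routes have base cost zero. Finally, add $\gamma$ times a fixed ramp to every private link. For $\gamma>0$, all link costs meet the requirements of Section 2.

### 5.1. Imitation of Arbitrary Cost Maps

**Proposition 2.** *A rule that admits relays is universal. Apart from the observed pairs, the networks required contain only copies of the relays, with rescaled demands.*

**Proof.** Fix $K$, $C$, and $\varepsilon$. Using a cutoff, extend $C$ to a smooth positive map on $[0,1]^{mn}$. Enlarge $K$ to a compact convex subset of $\Sigma^m$ with smooth boundary and nonempty interior. Index the observed routes by $j$. We take $\gamma=0$ until Step 5.

*Step 1: Approximation by monomials.* The tensor-product Bernstein polynomials of $C_j$ converge to $C_j$ in $C^1$. They are positive combinations of products of the functions $x_i$ and $1-x_i$. On $\Sigma^m$, each $1-x_i$ is the sum of the other shares of the same OD pair. Hence there are finitely many monomials $b_qx^{k_q}$, with $b_q>0$ and nonzero exponent vectors $k_q\in\mathbb Z_{\ge0}^{mn}$, each assigned to a route $j(q)$, such that

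$$\Big\|C-\Big(\sum_{q:\,j(q)=j}b_qx^{k_q}\Big)_j\Big\|_{C^1(K)}<\frac\varepsilon4.\tag{18}$$

Take an ideal sequence with $\sigma'>0$. Choose a ramp $g$ that equals $\ln t$ plus a constant on an open interval containing all coordinates of all points of $K$. Put

$$u_q^0(x)=\delta\sum_jk_{qj}\,g(x_j).$$

Fix $\delta>0$ so small that $\delta|k_q|\sup g<u_0$ for all $q$, and that the vector $\big(\delta\sum_qk_{qj}g(x_j)\big)_j$ has $C^1(K)$ norm below $\varepsilon/4$.

On $K$ we have $u_q^0=\delta(\ln x^{k_q}+a_q)$ for a constant $a_q$. Extend the function $y\mapsto b_q\exp(\sigma^{-1}(y)/\delta-a_q)$ to a ramp $h_q$. Then

$$h_q\big(\sigma(u_q^0(x))\big)=b_qx^{k_q}\qquad\text{on }K.\tag{19}$$

*Step 2: The network.* For each integer $N$, choose $M=M(N)\ge N$ so that, as $N\to\infty$,

$$N^2\|Z_M-\iota\|_{C^1}\to0,\qquad N^2\zeta_M\to0.$$

For each $q$, take $N$ copies $(q,\nu)$ of relay $M$, each with demand $N$. By homogeneity, their route shares obey the unit-demand equations. There are two kinds of shared links.

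- For each $(q,j)$ with $k_{qj}>0$, an *input link* is used by the observed route $j$ and by the input routes of all copies $(q,\nu)$. Its cost at flow $v$ is $\delta k_{qj}\,g(v-N^2\iota)$.
- For each $(q,\nu)$, an *output link* is used by the observed route $j(q)$ and by the output routes of that copy. Its cost is $N^{-1}h_q(v/N)$.

The observed route pays for all $N$ output links of the group, whereas each copy pays for only one. Let $y_{q\nu}$ and $z_{q\nu}$ be the output and input shares of a copy. Its signal and load are

$$u_q=\delta\sum_jk_{qj}\,g\Big(x_j+N\sum_\nu(z_{q\nu}-\iota)\Big),\qquad e_{q\nu}=\frac1N\,h_q\Big(y_{q\nu}+\frac{x_{j(q)}}N\Big).\tag{20}$$

For large $N$, both lie in $(0,u_0)$ at every state.

*Step 3: Rest states with $x$ frozen.* The groups for different $q$ are now uncoupled. By (R1), a rest state with identical copies in group $q$ is given by a solution of

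$$u=\delta\sum_jk_{qj}\,g\big(x_j+N^2(Z_M(u,e)-\iota)\big),\qquad e=\frac1N\,h_q\Big(Y_M(u,e)+\frac{x_{j(q)}}N\Big).\tag{21}$$

The right side maps $Q$ into its interior. As $N\to\infty$, it converges to $(u_q^0(x),0)$ in $C^1$ jointly in $(x,u,e)$. For large $N$ it is therefore a contraction in $(u,e)$. Its fixed point is smooth in $x$ and converges to $(u_q^0,0)$ in $C^1(K)$.

At this rest state, the cost of the observed route $j$ converges in $C^1(K)$ to

$$\delta\sum_qk_{qj}\,g(x_j)+\sum_{q:\,j(q)=j}h_q\big(\sigma(u_q^0(x))\big).$$

By (18) and (19), the observed costs are within $3\varepsilon/4$ of $C$ for large $N$.

*Step 4: Stability with $x$ frozen.* Suppose that the linearization of group $q$, on the space of demand-preserving variations, has an eigenvalue with nonnegative real part. Take an eigenvector, in which the copies need not be identical, and put $B=\max_\nu(|\hat u_q|+|\hat e_{q\nu}|)$.

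By (R2), $|\hat y_{q\nu}|\le\kappa B$ and $|\hat z_{q\nu}|\le\zeta_MB$. Differentiating (20) gives

$$B\le L\big(N^2\zeta_M+\kappa/N\big)B,\tag{22}$$

where $L$ does not depend on $N$. For large $N$ this forces $B=0$. The first bound in (11) then makes the eigenvector zero, a contradiction. All eigenvalues therefore have negative real parts. Fix $N$ large enough for this step and the preceding ones.

*Step 5: Release of $x$.* By the implicit function theorem and compactness, the rest states persist for small $\gamma>0$. They form a smooth graph $\psi_0$ over a neighborhood of $K$, their eigenvalues keep negative real parts, and the cost error remains below $\varepsilon$. Fix such a $\gamma$.

Writing $f$ for the relay flows, the full system has the form

$$\dot x=\alpha X(x,f),\qquad\dot f=R(x,f),$$

with $X$ and $R$ smooth. We apply Fenichel's theorem (Fenichel 1979; Jones 1995), which states the following. Suppose that $R(x,\psi_0(x))=0$ near $K$ and that all eigenvalues of $\partial_fR$ on this graph have negative real parts. Then, for small $\alpha>0$, there is a graph $\psi_\alpha$ that is invariant and attracts nearby trajectories exponentially while $x\in K$. Moreover, $\psi_\alpha\to\psi_0$ in $C^1(K)$ as $\alpha\to0$.

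For small $\alpha$, this graph has all the properties in Definition 2. □

User learning by exponential smoothing does not remove the phenomenon. Suppose that the rule is applied to perceived costs $p_r$ with $\dot p_r=\beta(c_r-p_r)$, for a fixed $\beta>0$. The rest states are unchanged. In Step 4, the cost variations are multiplied by $\beta/(\lambda+\beta)$, whose modulus is at most 1, so (22) still holds. Step 5 then applies with the perceived costs included among the fast variables.

### 5.2. Multiple Equilibria, Cycles, and Chaos

**Proposition 3.** *Let a universal rule satisfy Assumption 1. There is a neighborhood $U$ of the center of $\Sigma$, depending only on the rule, with the following property. For every $m$, closed ball $K\subset U^m$, smooth vector field $F$ on $K$, and $\varepsilon>0$, some network has an attracting invariant graph as in Definition 2 on which, after a constant rescaling of time,*

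$$\dot x=\tilde F(x),\qquad\|\tilde F-F\|_{C^1(K)}<\varepsilon .\tag{23}$$

*In particular, there are networks with arbitrarily many stable equilibria, networks with stable limit cycles, and networks with chaotic attractors. Each of these attracts an open set of initial flows.*

**Proof.** Let $\bar c$ be the vector of equal costs in Assumption 1, and put $\bar x=P(\bar c)=\mathbf 1/n$. By symmetry, $DP(\bar c)$ is a multiple of the orthogonal projection onto the zero-sum subspace $T$. The multiple is nonzero by Assumption 1.

By Lemma 2, $\partial_fV(\bar x,\bar c)$ is invertible on $T$. Hence $\partial_cV=-\partial_fV\,DP$ maps onto $T$. The implicit function theorem gives a neighborhood $U$ of $\bar x$ and a smooth positive map $\Psi$ such that

$$V(x,\Psi(x,\eta))=\eta\qquad\text{for }x\in U\text{ and small }\eta\in T.$$

Fix a small $\tau>0$, and prescribe the costs $\Psi(x^{(i)},\tau F^{(i)}(x))$ for observed pair $i$. With exactly these costs, the observed flows would obey $\dot x=\alpha\tau F(x)$. Definition 2, applied with a sufficiently small tolerance, gives (23).

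By taking $m$ large, appending contracting coordinates, and rescaling space, we can choose $F$ to have any finite number of hyperbolic sinks, a hyperbolic stable cycle, or a hyperbolic chaotic attractor such as a suspended solenoid. These persist under $C^1$-small perturbations (Katok and Hasselblatt 1995).

Each such attractor has a compact trapping region inside $K$ on whose boundary $\tilde F$ points strictly inward. A trajectory that starts close enough to the graph over this region keeps $x$ in the region. It therefore approaches the graph, and its limit set lies in the attractor. □

Because $U$ is fixed in advance, the amplitude of these motions does not shrink as the accuracy improves. The existence of cycles also shows that no replacement for Fisk's function can decrease strictly along all nonstationary trajectories.

### 5.3. Hardness of Computing an Equilibrium

The dynamic (5) always has a rest point. To see this, freeze all rates at a flow $f$, and map $f$ to the stationary flows of the resulting Markov chains. This map is continuous and takes $\Omega$ into a compact convex subset of $\Omega$, so Brouwer's theorem applies. For a logit rule, the rest point is found by minimizing the convex function (2).

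**Proposition 4.** *For every rule that admits relays, there are $\varepsilon_0>0$ and a finite list of link cost functions and OD pair types such that the following problem is PPAD-hard. Given a network built from the list, with all speeds equal to 1, find $f\in\Omega$ at which $|\dot f_r|\le\varepsilon_0$ for every route. All OD pair types in the list are relays.*

**Proof.** We reduce from Pure-Circuit. An instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to every node, subject to the following conditions.

- A NOT gate has one input, and a NOR gate has two. The output is 1 if all inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

The problem is PPAD-complete even when every node has at most two successors and no node is its own successor (Deligkas et al. 2022, Corollary 2.3).

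To each node $i$, attach a smooth function $T_i:[0,2]\to(0,1)$ with nonvanishing derivative, chosen according to its type as follows.

| Type of node | $T_i(s)\le0.05$ for | $T_i(s)\ge0.95$ for |
|---|---|---|
| Output of NOT or NOR | $s\ge0.7$ | $s\le0.3$ |
| First output of PURIFY | $s\le0.3$ | $s\ge0.5$ |
| Second output of PURIFY | $s\le0.5$ | $s\ge0.7$ |

Use the decreasing ideal sequence for the first type and the increasing one for the others, with a common $u_0$. Denote their limits by $\sigma_i$ and $\iota_i$. Choose ramps $h_i<1$ such that $h_i(\sigma_i(u_0s/2))=T_i(s)$ on $[0,2]$.

Represent node $i$ by $N$ copies of relay $M$, each with unit demand. Copy $\nu$ has one link that is used by its own output routes and by the input routes of all copies of all successors of $i$. The cost of this link at flow $v$ is

$$\frac{u_0}{2N}\,h_i(v-b_i),\qquad b_i=N\sum_{j\text{ successor of }i}\iota_j .$$

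Given a flow, let $v_{i\nu}$ be the flow on this link. Put

$$p_i=\frac1N\sum_\nu h_i(v_{i\nu}-b_i),$$

and let $s_i$ be the sum of $p_j$ over the inputs $j$ of the gate with output $i$. Each copy of node $i$ faces the signal $u_0s_i/2$, a load of at most $u_0/(2N)$, and further costs of order $N\gamma$.

Fix $N$ and $M$, and suppose that $|\dot f_r|\le\varepsilon_0$ for all routes. As $\gamma,\varepsilon_0\to0$, each copy is uniformly close to its rest state for the signal and load it faces. Indeed, the rates are bounded above and away from zero and the menus are connected, so a small residual keeps all route flows bounded away from zero. Every limit point is therefore a rest state, which is unique by (R1). Only two relay types occur, so this argument is uniform over all circuits.

In terms of the output and input shares,

$$v_{i\nu}-b_i=y_{i\nu}+\sum_{j\text{ successor of }i}\ \sum_{\nu'}(z_{j\nu'}-\iota_j).$$

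First choose $N$ large, so that the load has little effect on $Y$. Then choose $M$ large, so that $|Y_M-Y|$ and $2N|Z_M-\iota|$ are small. Finally choose $\gamma$ and $\varepsilon_0$ small. This makes $v_{i\nu}-b_i$ as close as desired to $\sigma_i(u_0s_i/2)$. We can thus ensure, with constants independent of the circuit, that

$$|p_i-T_i(s_i)|<0.01\qquad\text{for every node }i.\tag{24}$$

Compute each $p_i$ to within $0.01$, which requires only finite tables of the three fixed ramps. Assign 0 if the computed value is at most $0.1$, assign 1 if it is at least $0.9$, and assign $\bot$ otherwise.

If all inputs of a gate are 0, then $s_i\le0.22$. If some input is 1, then $s_i\ge0.89$. In both cases, the table and (24) give the required outputs. For a PURIFY gate, the first output is 1 whenever $s_i\ge0.5$, and the second is 0 whenever $s_i\le0.5$. The assignment therefore solves the instance.

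The network has size linear in the number of nodes and uses a fixed finite list of components. □

**Proof of Theorem 1.** Part (a) is Proposition 1. Lemma 3 and Propositions 2–4 give part (b). In all the networks constructed, every OD pair is either a relay or an observed pair with one menu. Lemma 4 and the single-menu case of Lemma 3 therefore give part (c). □

## 6. Conclusion and Future Research

This study determines the scope of Fisk's Lyapunov function among smooth, symmetric swapping rules with positive rates that act on overlapping menus and satisfy Assumption 1. A logit split gives convergence on every network. Any other split permits one-way influence between OD pairs, and with it arbitrary approximate dynamics and PPAD-hard equilibrium problems. Separable increasing link costs therefore do not by themselves guarantee that an equilibrium with perception errors is unique or stable. This applies to the weibit model with additive link costs and to Smith's rule with normal errors.

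The negative results are worst-case statements. The networks are large, their route sets are prescribed, and some link costs are steep. The realization of arbitrary dynamics also uses two well-separated speeds. Rules with nonsmooth or vanishing rates, including the logit-based Smith and BNN dynamics studied by Xiao et al. (2019), lie outside Definition 1.

Two questions remain open. One is to classify all shift-invariant rules under complete comparison, where Lemma 4 settles only the two rules with normal errors. The other is to find restrictions on network topology or link cost functions under which non-logit rules regain a Lyapunov function.
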